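# Axiomatizing Modal Dependence Logic over Arbitrary Domains of Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sano and Virtema gave complete Hilbert-style calculi and terminating labeled tableau calculi for propositional and modal dependence logics, in which dependence atoms relate truth values. We extend their theorem to atoms that also relate the values of terms in arbitrary structures of a finite many-sorted signature τ, and we determine exactly when this is possible. If the function symbols of τ form no cycle of sorts, we give sound and complete calculi of both kinds for validity. The tableaus terminate, and for each fixed such τ validity is NEXPTIME-complete. For every other τ validity is $\Pi^0_1$-complete, so no effective axiomatization exists. The calculi also capture entailment from finitely many premises whose dependence atoms create no cycle of sorts.

## 1 Introduction

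A functional dependence states that some quantities determine another. In most applications these quantities are names, prices or addresses, and their range is not bounded in advance. Modal dependence logic MDL [20], its extension EMDL [8] and its propositional fragment PD treat the case in which all quantities are truth values.

The proof theory of this two-valued case is well developed. Sano and Virtema [18] axiomatized the validities of all three logics, both by Hilbert-style calculi and by terminating tableaus. Entailment was axiomatized by Yang and Väänänen [23] and by Yang [22], and Lück [16] added Boolean negation. Recent sequent calculi for propositional team logics are given in [2, 4]. Validity is NEXPTIME-complete for all three logics [21, 10].

Less is known for arbitrary values. Armstrong's axioms [3] cover implications between atoms. The system of Kontinen and Väänänen [15] is complete for first-order conclusions, but already a disjunction of three dependence atoms can define an NP-complete property [14]. To our knowledge, no complete calculus has been given even for the validities of relational quantifier-free dependence logic.

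We study a logic EMDL[τ] in which each world assigns values from a τ-structure to individual variables. It contains EMDL and the quantifier-free part of dependence logic [19]. The *sort graph* of τ has an edge from each argument sort of a function symbol to its result sort. We call τ *acyclic* if this graph has no cycle, counting loops as cycles. For example, signatures with only relation symbols and constants are acyclic.

**Theorem 1.** *Let τ be a fixed finite many-sorted signature.*

1. *If τ is acyclic, then the Hilbert-style calculus $\mathbf H_\tau$ and the tableau calculus $\mathbf T_\tau$ defined below are sound and complete for validity in EMDL[τ]. Every tableau is finite, and validity is NEXPTIME-complete.*
2. *Otherwise validity in EMDL[τ] is $\Pi^0_1$-complete. Hence no calculus with a recursively enumerable set of theorems is sound and complete for it.*

The setting of [18] is the signature with no sorts. The completeness arguments used there fail as soon as one sort is added. A dependence atom is no longer a finite intuitionistic disjunction of classical formulas. Moreover, the size of a smallest falsifying team has no elementary bound (Proposition 13). We show instead that the dependences in a *valid* formula can always be witnessed by functions defined from terms, atomic formulas and a linear order.

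The idea of finding such witnesses by Ramsey theory is due to Kolaitis and Vardi [13]. They used the Nešetřil–Rödl theorem to decide whether a relational sentence $\exists\vec P\,\forall\vec x\,\theta$ holds in all structures. Quantifier-free dependence formulas translate into such sentences (see [5]), so decidability of the relational fragment without modalities already follows from their work. We extend the method to modalities and function symbols, using a theorem of Hubička and Nešetřil [12], and derive the calculi and the classification. Acyclic signatures are known in first-order logic as *stratified* [1].

Section 2 defines the logic. Sections 3 and 4 present the two calculi, and Section 5 treats cyclic signatures.

## 2 Preliminaries

### 2.1 Structures and types

A signature has finitely many sorts, function symbols (including constants) and relation symbols of positive arity. The sorts of a structure are disjoint and nonempty. Each sort carries equality and a strict linear order $<$, both of which may occur in atomic τ-formulas. Since every set can be linearly ordered, this convention does not affect the validity of formulas without $<$.

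For a tuple $\vec t$ of terms, let $\mathrm{Tm}(\vec t)$ be the set of terms built from $\vec t$ and the constants by function symbols. Let $\mathrm{At}(\vec t)$ be the set of atomic τ-formulas with arguments in $\mathrm{Tm}(\vec t)$. Both sets are finite if τ is acyclic.

The *type* of a tuple of elements consists of their sorts and the atomic τ-formulas that the tuple satisfies. Terms and atomic τ-formulas without variables are *ground*. The *ground type* of a structure is the type of the empty tuple. A *subuniverse* is a possibly empty set that contains the constants and is closed under the functions.

**Lemma 2 (Amalgamation).** *Suppose that the structures in a nonempty family agree on a common subuniverse $G$ and are otherwise disjoint. Then their union carries a structure of which each is a substructure. In particular, structures with the same ground type embed into a common structure.*

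*Proof.* Take the unions of the relations and of the functions, and define the functions arbitrarily on the remaining tuples. Order the family linearly. Within a sort, each element outside $G$ determines a cut of $G$. Place it in that cut, and order the elements in one cut first by the structure they belong to and then by the order of that structure. For the last claim, let $G$ consist of the values of ground terms. ∎

### 2.2 Modal dependence logic with values

A *literal* is $\top$, $\bot$, or a possibly negated proposition symbol or atomic τ-formula. *Classical formulas* $\alpha,\beta$ are built from literals by $\wedge,\vee,\Diamond,\Box$. We write $\alpha^\top$ for $\alpha$, $\alpha^\bot$ for the negation normal form of $\neg\alpha$, and $\alpha\to\beta$ for $\alpha^\bot\vee\beta$. The formulas of EMDL[τ] are
$$\varphi::=\ell\mid \mathrm{dep}(\vec t,\vec\alpha;\varepsilon)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\sqcup\varphi\mid\Diamond\varphi\mid\Box\varphi .$$
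Here $\ell$ is a literal and $\sqcup$ is intuitionistic disjunction. The *determinants* of a dependence atom are the terms $\vec t$ and the classical formulas $\vec\alpha$. Its *target* $\varepsilon$ is a term or a classical formula.

A *model over* a structure $\mathfrak A$ is a tuple $K=(W,R,V,\mathfrak A,s)$, where $(W,R,V)$ is a Kripke model and $s_w$ is an assignment into $\mathfrak A$ for each $w\in W$. A term or classical formula $\varepsilon$ has its usual value $\varepsilon(w)$ at each world. A *team* is a set $T\subseteq W$. Satisfaction is defined as follows.

- $K,T\models\ell$ iff $\ell$ is true at every world of $T$.
- $K,T\models\mathrm{dep}(\vec t,\vec\alpha;\varepsilon)$ iff any two worlds of $T$ that agree on the determinants agree on $\varepsilon$.
- $K,T\models\varphi\wedge\psi$ iff $T$ satisfies both formulas.
- $K,T\models\varphi\sqcup\psi$ iff $T$ satisfies at least one of them.
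- $K,T\models\varphi\vee\psi$ iff $T=T_1\cup T_2$ with $K,T_1\models\varphi$ and $K,T_2\models\psi$.
- $K,T\models\Box\varphi$ iff $K,R[T]\models\varphi$.
- $K,T\models\Diamond\varphi$ iff $K,T'\models\varphi$ for some $T'\subseteq R[T]$ that contains a successor of each world of $T$.

### 2.3 Validity and basic properties

A formula is *valid* if all teams of all models satisfy it. We write $\Gamma\models\varphi$ if every team satisfying all of $\Gamma$ satisfies $\varphi$. A *context* $C[\ ]$ is a formula with one hole, which lies outside the dependence atoms.

The usual inductions give four facts.

- The empty team satisfies every formula.
- Satisfaction passes to subteams (*downward closure*).
- A team satisfies a classical formula iff the formula is true at each of its worlds.
- If $\psi\models\psi'$, then $C[\psi]\models C[\psi']$.

Let $d_1,\dots,d_l$ be the occurrences of dependence atoms in $\varphi$. The *skeleton* $\chi$ of $\varphi$ results from replacing them by distinct fresh proposition symbols $p_1,\dots,p_l$. We write $\chi(\vec\theta)$ for the result of substituting $\theta_i$ for $p_i$, and $K[\vec D]$ for $K$ with each $p_i$ interpreted as $D_i$.

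**Lemma 3.** *Let $\theta_1,\dots,\theta_l$ be formulas without the symbols $p_i$. Then $K,T\models\chi(\vec\theta)$ iff there are teams $D_i$ such that $K,D_i\models\theta_i$ for all $i$ and $K[\vec D],T\models\chi$.*

*Proof.* Use induction on $\chi$. If $\chi=p_i$, take $D_i=T$ in one direction and use downward closure in the other. The two sides of a binary connective contain disjoint sets of the symbols $p_i$, so their witnesses can be combined. For the unused side of $\sqcup$, take empty teams. The literal and modal cases are immediate. ∎

## 3 Extending the axiomatization of EMDL

In Sections 3 and 4 the signature τ is acyclic unless stated otherwise.

### 3.1 Definable witnesses for dependence atoms

**Definition 4.** Let $d=\mathrm{dep}(\vec t,\vec\alpha;\varepsilon)$, and let $\eta_1,\dots,\eta_h$ list $\mathrm{At}(\vec t)$ and $\vec\alpha$. If $\varepsilon$ is a formula, the *answers* to $d$ are $\varepsilon$ and $\varepsilon^\bot$. If $\varepsilon$ is a term, they are $\bot$ and the equations $\varepsilon=r$ with $r\in\mathrm{Tm}(\vec t)$ of the same sort. An *instance* of $d$ is a classical formula
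$$\bigvee_{\vec a\in\{\top,\bot\}^h}\big(\eta_1^{a_1}\wedge\dots\wedge\eta_h^{a_h}\wedge f(\vec a)\big),$$
where $f$ assigns an answer to each $\vec a$.

Let $\varphi^\flat$ result from $\varphi$ by replacing each dependence atom by the $\sqcup$-disjunction of its instances. A *resolution* of $\varphi$ is a classical formula obtained by selecting one side of each occurrence of $\sqcup$ and one instance of each occurrence of a dependence atom. Let $N(\varphi)$ be the number of resolutions.

**Lemma 5.**

1. *A team satisfies $\varphi^\flat$ iff it satisfies some resolution of $\varphi$.*
2. *$\varphi^\flat\models\varphi$.*
3. *A team that falsifies $\varphi^\flat$ has a nonempty subteam of size at most $N(\varphi)$ that does so.*

*Proof.* Claim 1 holds because $\wedge,\vee,\Diamond,\Box$ distribute over $\sqcup$.

For claim 2 it suffices to show that an instance entails its atom. Let two worlds satisfy the instance and agree on the determinants. They then agree on $\vec\eta$ and on all terms in $\mathrm{Tm}(\vec t)$. Hence they satisfy the same answer and agree on the target.

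For claim 3, choose one falsifying world for each resolution. ∎

The converse of claim 2 is false. With one sort and no symbols, for example, $\mathrm{dep}(x;y)^\flat$ is equivalent to $y=x$. We will nevertheless show that $\varphi^\flat$ is valid whenever $\varphi$ is.

We use the following Ramsey theorem. It concerns finite, linearly ordered, one-sorted structures with relations and *partial* functions of positive arity. Embeddings are injections that preserve and reflect the order, the relations and the domains of the functions, and that commute with the functions.

**Theorem 6 (Hubička and Nešetřil [12]; see also [9]).** *For all such structures $\mathfrak D,\mathfrak B$ of one signature and every $k\ge1$, there is such a structure $\mathfrak C$ with the following property. For every $k$-coloring of the embeddings $\mathfrak D\to\mathfrak C$, there is an embedding $e:\mathfrak B\to\mathfrak C$ such that $e\circ h$ has the same color for all embeddings $h:\mathfrak D\to\mathfrak B$.*

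Let $\tau^-$ be τ without its constants.

**Lemma 7.** *Let $\mathfrak B$ be a finite τ-structure and $n,k\ge1$. There are a finite $\tau^-$-structure $\mathfrak C$ and a set $E$ of $\tau^-$-embeddings $\mathfrak B\to\mathfrak C$ with the following property. For every $k$-coloring of the tuples of $\mathfrak C$ of length at most $n$, there is $e\in E$ such that the color of $e(\vec b)$ depends only on the $\tau^-$-type of $\vec b$.*

*Proof.* The claim is trivial if there are no sorts. Otherwise regard the $\tau^-$-reduct of $\mathfrak B$ as one-sorted. To do so, name the sorts by unary relations, order them consecutively, and define the functions on well-sorted tuples only.

Let $\vec b_1,\dots,\vec b_m$ represent the types of its nonempty tuples of length at most $n$, and let $\mathfrak D_i$ be the substructure generated by $\vec b_i$. Every tuple with the type of $\vec b_i$ is the image of $\vec b_i$ under an embedding $\mathfrak D_i\to\mathfrak B$.

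Put $\mathfrak C_0=\mathfrak B$, and obtain $\mathfrak C_i$ by applying Theorem 6 to $\mathfrak D_i$, $\mathfrak C_{i-1}$ and $k$. Let $E$ be the set of embeddings $\mathfrak B\to\mathfrak C_m$. Given a coloring of tuples, color each embedding $h:\mathfrak D_i\to\mathfrak C_m$ by the color of $h(\vec b_i)$. Apply the theorem for $i=m,\dots,1$, each time inside the copy of $\mathfrak C_i$ found so far. This gives the required $e$.

Finally, turn $\mathfrak C_m$ into a $\tau^-$-structure. Keep only the elements in the images of members of $E$. Each of them has exactly one sort. Keep the order within each sort, the relations on well-sorted tuples, and the function values on tuples lying within a single image. Choose all other function values arbitrarily in the correct sort. The members of $E$ remain embeddings, and every coloring of tuples of the new structure extends to $\mathfrak C_m$. ∎

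**Theorem 8 (Definable witnesses).** *For acyclic τ, the following are equivalent.*

*(a) $\varphi$ is valid.*

*(b) $\varphi^\flat$ is valid.*

*(c) For every ground type, some resolution of $\varphi$ is true at all worlds of all models over structures of that ground type.*

*Proof.* Lemma 5 shows that (c) implies (a).

Suppose that (c) fails for some ground type. For each resolution, choose a model of that ground type and a world falsifying the resolution. By Lemma 2 we may take all these models over the same structure. In their disjoint union, the team of chosen worlds falsifies $\varphi^\flat$. Thus (b) implies (c).

Now assume (a), and let $T$ be a team of a model $K$. We show that $K,T\models\varphi^\flat$.

*Step 1: a finite structure.* Let $\vec v$ list the variables of $\varphi$. The formula $\varphi^\flat$ has no dependence atoms, so its satisfaction is unchanged if each $s_w(\vec v)$ is replaced by a tuple of the same type. By acyclicity there are finitely many such types, and finitely generated structures are finite. We may therefore assume that all assignments take values in a finite structure $\mathfrak B_0$.

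For each subuniverse $G$ of $\mathfrak B_0$ in turn, use Lemma 2 to attach a fresh copy of $\mathfrak B_0$ over $G$. This gives a finite extension $\mathfrak B$ of $\mathfrak B_0$ with the following property.

> (†) For every subuniverse $G$ of $\mathfrak B_0$, some embedding $\mathfrak B_0\to\mathfrak B$ fixes exactly the elements of $G$.

Regard $K$ as a model over $\mathfrak B$. Let $\vec c$ list the values of the constants in $\mathfrak B$.

For each occurrence $d_i=\mathrm{dep}(\vec t,\vec\alpha;\varepsilon)$ in $\varphi$ and each world $w$, define a tuple $\rho_i(w)$ of elements and a tuple $\sigma_i(w)$ of truth values:
$$\begin{array}{lll}
\rho_i(w)=(\vec c,\vec t(w)),&\sigma_i(w)=(\vec\alpha(w),\varepsilon(w)),&\text{if }\varepsilon\text{ is a formula},\\
\rho_i(w)=(\vec c,\vec t(w),\varepsilon(w)),&\sigma_i(w)=\vec\alpha(w),&\text{if }\varepsilon\text{ is a term}.
\end{array}$$
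Let $n$ bound the lengths of the tuples $\rho_i(w)$. There are finitely many pairs $(i,\sigma_i(w))$; let $k$ be the number of sets of such pairs. Take $\mathfrak C$ and $E$ from Lemma 7.

*Step 2: applying validity.* For $e\in E$, form a copy of $K$ with worlds $(w,e)$ and assignments $e\circ s_w$. For each tuple $\vec a$ of the form $e(\vec c)$, let $K^{\vec a}$ be the disjoint union of the copies with $e(\vec c)=\vec a$. This is a model over $\mathfrak C$ with the constants interpreted as $\vec a$. A classical formula has the same truth value at $(w,e)$ as at $w$, and a term $t$ has the value $e(t(w))$ there.

The union of the copies of $T$ in $K^{\vec a}$ satisfies $\varphi$. Lemma 3 gives teams $D_i^{\vec a}$ satisfying $d_i$ such that this union satisfies the skeleton $\chi$ in $K^{\vec a}[\vec D^{\vec a}]$. Put
$$D_i^e=\{w\mid (w,e)\in D_i^{e(\vec c)}\}.$$
Since $\chi^\flat=\chi$, some resolution of $\chi$ is true throughout that union, and hence throughout each copy of $T$ in it. Therefore
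$$K[\vec D^e],T\models\chi\qquad\text{for every }e\in E.\tag{1}$$

*Step 3: choosing a copy.* Color each tuple $\vec z$ of $\mathfrak C$ of length at most $n$ by the set
$$\{(i,\sigma_i(w'))\mid 1\le i\le l,\ e'\in E,\ w'\in D_i^{e'},\ e'(\rho_i(w'))=\vec z\}.$$
Fix $e$ as in Lemma 7. Then the following holds.

> (‡) If $w\in D_i^e$ and a tuple $\vec b$ of $\mathfrak B$ has the same type as $\rho_i(w)$, then $D_i^{e(\vec c)}$ contains a world $(w',e')$ with $e'(\rho_i(w'))=e(\vec b)$ and $\sigma_i(w')=\sigma_i(w)$.

Indeed, $e(\vec b)$ and $e(\rho_i(w))$ have the same color, and this provides $e'$ and $w'\in D_i^{e'}$. Both $\vec b$ and $\rho_i(w')$ begin with $\vec c$, so $e'(\vec c)=e(\vec c)$.

*Step 4: reading off instances.* We show that $D_i^e$ satisfies an instance of $d_i$ in $K$. It suffices to find, for each $w\in D_i^e$, one answer that is true at every $v\in D_i^e$ agreeing with $w$ on $\vec\eta$. For every such $v$, the tuples $\vec t(v)$ and $\vec t(w)$ have the same type, and $\vec\alpha(v)=\vec\alpha(w)$.

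Suppose that $\varepsilon$ is a formula. Apply (‡) with $\vec b=\rho_i(v)$. The resulting world agrees with $(v,e)$ on the determinants and gives $\varepsilon$ the value $\varepsilon(w)$. As $D_i^{e(\vec c)}$ satisfies $d_i$, we obtain $\varepsilon(v)=\varepsilon(w)$. So $\varepsilon$ or $\varepsilon^\bot$ is the required answer.

Suppose that $\varepsilon$ is a term. The values at $w$ of the terms in $\mathrm{Tm}(\vec t)$ form a subuniverse $G$ of $\mathfrak B_0$. Let $h$ be the embedding given by (†), and apply (‡) with $\vec b=h(\rho_i(w))$. The resulting world agrees with $(w,e)$ on the determinants, hence on the target. Thus $h(\varepsilon(w))=\varepsilon(w)$, and so $\varepsilon(w)=r(w)$ for some $r\in\mathrm{Tm}(\vec t)$.

Now $(\vec c,\vec t(v),r(v))$ has the same type as $\rho_i(w)$. By (‡), the team $D_i^{e(\vec c)}$ contains a world that agrees with $(v,e)$ on the determinants and has target value $e(r(v))$. Hence $\varepsilon(v)=r(v)$, and $\varepsilon=r$ is the required answer.

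We have shown that $K,D_i^e\models d_i^\flat$ for all $i$. By (1) and Lemma 3, $K,T\models\varphi^\flat$. ∎

### 3.2 An axiomatization for EMDL[τ]

The *classical part* of $\mathbf H_\tau$ applies to classical formulas only. Its rules are modus ponens and necessitation. Its axioms are:

- all instances of propositional tautologies, and $\Box(\alpha\to\beta)\to(\Box\alpha\to\Box\beta)$;
- all quantifier-free instances of the axioms of equality and of strict linear order;
- $\ell\to\Box\ell$, where $\ell$ is a ground atomic τ-formula or its negation.

The remaining rules apply to all formulas:
$$\frac{C[\psi_i]}{C[\psi_1\sqcup\psi_2]}\ (I\sqcup)\qquad
\frac{C[\theta]}{C[d]}\ (I\,\mathrm{dep})\qquad
\frac{\gamma\vee\psi\qquad\gamma^\bot\vee\psi}{\psi}\ (\mathrm{Case})$$
Here $i\in\{1,2\}$, $\theta$ is an instance of $d$, and $\gamma$ is a ground atomic τ-formula. When τ has no sorts, (Case) disappears and the other two rules are those of [18].

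**Lemma 9.** *Every valid classical formula is provable in the classical part.*

*Proof.* Let $\alpha$ be unprovable, and treat atomic τ-formulas as proposition symbols. The canonical model construction gives a point-generated Kripke model in which the axioms hold everywhere and $\alpha$ fails at the root.

By the equality and order axioms, the terms modulo the equations true at a world $w$ form a structure $\mathfrak A_w$. Under the assignment $x\mapsto[x]$, it satisfies exactly the atomic τ-formulas true at $w$. By the axioms $\ell\to\Box\ell$, all these structures have the same ground type. Lemma 2 embeds them into one structure, and this yields a model falsifying $\alpha$. ∎

**Theorem 10.** *For acyclic τ, the calculus $\mathbf H_\tau$ is sound and complete.*

*Proof.* The classical part is clearly sound. In $(I\sqcup)$ and $(I\,\mathrm{dep})$ the premise entails the conclusion. For (Case), note that in each model one of $\gamma,\gamma^\bot$ is false at every world. In that model the corresponding premise is equivalent to $\psi$.

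Let $\varphi$ be valid, and let $\gamma_1,\dots,\gamma_m$ be the ground atomic τ-formulas. Fix $\vec a\in\{\top,\bot\}^m$. The structures falsifying every $\gamma_j^{a_j}$, if there are any, share one ground type. By Theorem 8 there is a resolution $\alpha$ of $\varphi$ such that
$$\gamma_1^{a_1}\vee(\gamma_2^{a_2}\vee\dots(\gamma_m^{a_m}\vee\alpha)\dots)$$
is valid. This formula is provable by Lemma 9. The rules $(I\sqcup)$ and $(I\,\mathrm{dep})$ turn $\alpha$ into $\varphi$ inside it. Having done this for every $\vec a$, we remove $\gamma_1,\dots,\gamma_m$ in turn by (Case). ∎

The calculus also handles premises. Call a finite set $\Gamma$ *acyclic over* τ if the sort graph stays acyclic after the following additions. For each dependence atom in $\Gamma$ whose target is a term, add an edge from the sort of each determinant term to the sort of the target. This condition holds, for example, whenever all targets in $\Gamma$ are formulas.

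**Corollary 11.** *From a finite set $\Gamma$ that is acyclic over τ, one can compute an acyclic signature $\tau'$ and a classical formula $\gamma$ such that, for every $\varphi$ in EMDL[τ],*
$$\Gamma\models\varphi\quad\text{iff}\quad\mathbf H_{\tau'}\text{ proves }\gamma^\bot\vee\varphi .$$

*Proof.* Add a new sort with a unary relation symbol $Q$. Obtain $\gamma$ from $\bigwedge\Gamma$ by the following replacements, using fresh symbols for each occurrence.

- Replace $\psi_1\sqcup\psi_2$ by $(Q(c)\wedge\psi_1)\vee(\neg Q(c)\wedge\psi_2)$, where $c$ is a constant of the new sort.
- Replace $\mathrm{dep}(\vec t,\vec\alpha;\varepsilon)$ by $\bigvee_{\vec a}(\bigwedge_j\alpha_j^{a_j}\wedge\beta_{\vec a})$. If $\varepsilon$ is a term, $\beta_{\vec a}$ is $\varepsilon=F_{\vec a}(\vec t)$. Otherwise it is $\varepsilon\leftrightarrow Q(F_{\vec a}(\vec t))$.

The resulting signature is acyclic, since the new sort has no outgoing edge. By induction on formulas, a team satisfies $\Gamma$ iff it satisfies $\gamma$ in some expansion of the model. Hence $\Gamma\models\varphi$ iff $\gamma\models\varphi$. Splitting a team by the truth value of $\gamma$ shows that the latter holds iff $\gamma^\bot\vee\varphi$ is valid. Now apply Theorem 10. ∎

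## 4 Labeled tableaus for EMDL[τ]

### 4.1 Small teams do not suffice

The tableaus of [18] search for a falsifying team. They rely on a doubly exponential bound on its size, which comes from [11]. No elementary bound survives in EMDL[τ].

The next lemma adapts the hardness reduction of [21]. It holds for every signature, acyclic or not.

**Lemma 12.** *Let $\Phi=\exists\vec P\,\forall\vec x\,\theta$, where $\vec P$ are relation variables and $\theta$ is quantifier-free. One can compute a formula $\varphi_\Phi$ without modalities or $\sqcup$ such that, for every structure $\mathfrak A$, we have $\mathfrak A\models\Phi$ iff all teams of all models over $\mathfrak A$ satisfy $\varphi_\Phi$.*

*Proof.* List the distinct atomic subformulas of $\theta$ that use $\vec P$ as $P_{(j)}(\vec u_j)$, for $j\le m$. Take fresh tuples of variables $\vec y_j$ and fresh proposition symbols $q_j$. Let $\theta'$ result from $\theta$ by replacing $P_{(j)}(\vec u_j)$ by $q_j$. Put
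$$\beta=\Big(\theta'^{\bot}\wedge\bigwedge_j\vec y_j=\vec u_j\Big)\vee\bigvee_{P_{(j)}=P_{(j')}}(\vec y_j=\vec y_{j'}\wedge q_j\wedge\neg q_{j'}),$$
$$\varphi_\Phi=\beta^\bot\vee\bigvee_j\mathrm{dep}(\vec y_j;q_j).$$

Suppose that $\vec P$ witnesses $\Phi$. Assign to the $j$th dependence atom those worlds of the team at which $q_j$ and $P_{(j)}(\vec y_j)$ differ. These worlds satisfy the atom, and all unassigned worlds falsify $\beta$.

Conversely, take a team that realizes all values of the variables and proposition symbols of $\varphi_\Phi$. A split of this team gives functions $f_j$ such that $\beta$ is false whenever $q_j$ differs from $f_j(\vec y_j)$ for all $j$. Let $Q_j$ be the set of tuples on which $f_j$ is false. Then $\beta$ is false under every assignment when $q_j$ is read as $Q_j(\vec y_j)$. The second part of $\beta$ shows that $Q_j$ depends only on the symbol $P_{(j)}$. The first part shows that these relations witness $\Phi$. ∎

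Put $n_1=8$ and $n_{k+1}=2^{n_k/2}$.

**Proposition 13.** *Over one sort and no symbols, there are non-valid formulas $\varphi_k$ of length $O(k)$ that hold in every team of size at most $n_k/(7k+1)$.*

*Proof.* Call a tuple *proper* if adjacent entries differ. Call a coloring of the proper $j$-tuples *good* if the first $j$ and the last $j$ entries of each proper $(j+1)$-tuple receive different colors. Using three relation variables, let $\Phi_k$ say that the proper $k$-tuples have a good coloring with eight colors. By Ramsey's theorem, $\Phi_k$ is false in $\mathbb N$.

The color reduction of Cole and Vishkin [7] shows that $\Phi_k$ is true in sets of size at most $n_k$. Start with an injective coloring of the elements. Given a good coloring of $j$-tuples by strings of $m$ bits, color a proper $(j+1)$-tuple by the first position at which the colors of its two $j$-tuples differ, together with the bit of the first color at that position. This coloring is good, since for two consecutive tuples equal positions force different bits. It has $2m$ colors. After $k-1$ steps, eight colors remain.

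Let $\varphi_k=\varphi_{\Phi_k}$. It has $7k+1$ variables and no modalities. A team of the stated size uses at most $n_k$ values, so it satisfies $\varphi_k$ by Lemma 12. ∎

### 4.2 The tableau calculus

Our tableaus avoid this obstacle by searching for a team that falsifies $\varphi^\flat$. A *label* is a finite set of natural numbers, called *indices*. A branch contains expressions $\lambda:\psi$ and $i\mathsf Rj$. A tableau for $\varphi$ has the root $\{1,\dots,N(\varphi)\}:\varphi$.

The rules below apply to nonempty labels. The rules for literals, connectives and modalities follow [18].

| Rule | Premises | Extension of the branch |
|---|---|---|
| (Lit) | $\lambda:\ell$ | one branch with $\{i\}:\ell$ for each $i\in\lambda$ |
| $(\wedge)$ | $\lambda:\psi_1\wedge\psi_2$ | two branches, with $\lambda:\psi_1$ and with $\lambda:\psi_2$ |
| $(\vee)$ | $\lambda:\psi_1\vee\psi_2$ | for a chosen $\mu\subseteq\lambda$, two branches, with $\mu:\psi_1$ and with $\lambda\setminus\mu:\psi_2$ |
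| $(\sqcup)$ | $\lambda:\psi_1\sqcup\psi_2$ | add $\lambda:\psi_1$ and $\lambda:\psi_2$ |
| (Dep) | $\lambda:d$ | add $\lambda:\theta$ for a chosen instance $\theta$ of $d$ |
| $(\Diamond)$ | $\lambda:\Diamond\psi$, and $i\mathsf Rj_i$ for each $i\in\lambda$ | add $\{j_i:i\in\lambda\}:\psi$ |
| $(\Box)$ | $\lambda:\Box\psi$ | take a set $\mu$ of $N(\psi)$ fresh indices; for each $h:\mu\to\lambda$, one branch with $\mu:\psi$ and all $h(j)\mathsf Rj$ |

On a branch, $(\Box)$ is applied at most once to each labeled formula. Any other rule is applied only if each resulting branch gains a new expression. A branch is *saturated* if no rule can be applied.

For a literal $\ell$, let $\ell[i]$ result from attaching the index $i$ to its variables and proposition symbols. A branch is *closed* if it contains some $\emptyset:\psi$, or if the set
$$\{\ell^\bot[i]\mid \{i\}:\ell\text{ occurs on the branch}\}\tag{2}$$
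is unsatisfiable. This is decidable, because the size of a finitely generated τ-structure has a computable bound. A branch that is not closed is *open*. The calculus $\mathbf T_\tau$ *proves* $\varphi$ if some tableau for $\varphi$ has only closed branches.

**Theorem 14 (Termination).** *For acyclic τ, every tableau of $\mathbf T_\tau$ is finite.*

*Proof.* Every formula in a tableau for $\varphi$ is a subformula of $\varphi$ or of an instance of one of its atoms. So only finitely many formulas occur.

Fix a branch. Give the root indices level 0, and give the indices introduced by $(\Box)$ the level following that of the premise. By induction, all members of a label have the same level. At level $m$, formulas have modal depth at most that of $\varphi$ minus $m$, counting modalities inside dependence atoms. Hence there are finitely many levels.

If one level has finitely many indices, then $(\Box)$ is applied finitely often at that level, so the next level is finite too. Thus the branch is finite. The tableau is finitely branching, and König's lemma applies. ∎

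**Theorem 15 (Soundness and completeness).** *For acyclic τ, the calculus $\mathbf T_\tau$ proves exactly the valid formulas.*

*Proof.* Suppose that $\varphi$ is not valid. By Lemma 5, some model $K$ has a nonempty team of size at most $N(\varphi)$ that falsifies $\varphi^\flat$. Call a branch *faithful* if there is a map $g$ from its indices to worlds such that $g(i)Rg(j)$ for each $i\mathsf Rj$ on it, and $K,g[\lambda]\not\models\psi^\flat$ for each $\lambda:\psi$ on it.

The root is faithful. Every rule leaves some extension of a faithful branch faithful:

- For (Lit), $(\wedge)$, $(\sqcup)$ and (Dep), this is immediate.
- For $(\vee)$, use $g[\lambda]=g[\mu]\cup g[\lambda\setminus\mu]$.
- For $(\Diamond)$, the worlds $g(j_i)$ lie in $R[g[\lambda]]$ and include a successor of each world of $g[\lambda]$.
- For $(\Box)$, Lemma 5 gives a nonempty subteam of $R[g[\lambda]]$ of size at most $N(\psi)$ that falsifies $\psi^\flat$. Map $\mu$ onto it, and let $h$ select predecessors.

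A faithful branch contains no empty label, and the worlds $g(i)$ provide a solution of (2). So every tableau for $\varphi$ has an open branch.

Conversely, suppose that $\varphi$ is not provable. By Theorem 14, some tableau for $\varphi$ has an open saturated branch. Take its indices as worlds and its expressions $i\mathsf Rj$ as edges. Read off a structure, assignments and a valuation from a solution of (2).

We claim that $\lambda\not\models\psi^\flat$ whenever $\lambda:\psi$ is on the branch. The proof is by induction on $\psi$, first for classical formulas and then for all formulas. The cases of literals, $\wedge$, $\sqcup$ and dependence atoms follow directly from saturation and (2). The other cases use downward closure.

- If $\lambda\models\psi_1^\flat\vee\psi_2^\flat$, then $\mu\models\psi_1^\flat$ and $\lambda\setminus\mu\models\psi_2^\flat$ for some $\mu\subseteq\lambda$. But one of $\mu:\psi_1$ and $\lambda\setminus\mu:\psi_2$ is on the branch.
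- If $\lambda\models\Diamond\psi^\flat$, choose a successor $j_i$ of each $i\in\lambda$ in the witnessing team. The set of these $j_i$ satisfies $\psi^\flat$, but it labels $\psi$ on the branch.
- If $\lambda:\Box\psi$ is on the branch, then so is $\mu:\psi$ for some $\mu\subseteq R[\lambda]$. Hence $R[\lambda]\not\models\psi^\flat$.

So $\varphi^\flat$ is not valid. By Theorem 8, neither is $\varphi$. ∎

### 4.3 Complexity

**Theorem 16.** *For each fixed acyclic τ, validity in EMDL[τ] is NEXPTIME-complete.*

*Proof.* Hardness holds already for PD [21].

For membership, let $\vec v$ list the variables of $\varphi$. Since τ is fixed and acyclic, $\mathrm{Tm}(\vec v)$ and $\mathrm{At}(\vec v)$ have polynomial size. Each type of $\vec v$ is realized in a structure of polynomial size, so the types can be listed in exponential time.

We check condition (c) of Theorem 8. For each ground type, guess a resolution $\alpha$. It has exponential length. However, only linearly many distinct subformulas of $\alpha$ begin with a modality. Each comes from a position in the skeleton, or from an argument of a dependence atom or the negation of such an argument.

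We test $\alpha$ by type elimination [17]. A *state* consists of a type of $\vec v$ extending the ground type, together with truth values for the proposition symbols of $\alpha$ and for these modal subformulas. There are exponentially many states, and each gives a truth value to every subformula of $\alpha$.

Let a state $S'$ be a successor of $S$ if it makes $\beta$ true whenever $S$ makes $\Box\beta$ true, and makes $\beta$ false whenever $S$ makes $\Diamond\beta$ false. Repeatedly delete any state with a true $\Diamond\beta$ or a false $\Box\beta$ that has no witness among its remaining successors. This takes exponential time.

No state realized in a model is ever deleted. By Lemma 2 and induction on subformulas, the surviving states, if any, form a model that realizes each of them. Thus $\alpha$ is as required in (c) iff it is true in every surviving state. ∎

## 5 Cyclic signatures

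**Theorem 17.** *If τ is finite and not acyclic, then validity in EMDL[τ] is $\Pi^0_1$-complete. Hardness holds for formulas without modalities, $\sqcup$, order or relation symbols other than equality.*

*Proof. Hardness.* Compose the function symbols along a simple cycle of the sort graph, and fill their other argument places with fresh variables $\vec z$. This gives a term $g(x)$, with parameters $\vec z$, of the same sort as $x$. The symbols on the cycle are distinct. So there is a structure whose sorts are copies of $\mathbb N$ and in which $g(x)=x+1$.

Let $\Theta$ be a finite nonempty set of tiles, with horizontal and vertical matching relations $M_1$ and $M_2$. Deciding whether $\Theta$ tiles the plane is $\Pi^0_1$-hard [6].

Let $\Phi$ assert the existence of relations $U$ and $P_\vartheta$, for $\vartheta\in\Theta$, such that the following hold for all $a,b,\vec z,x,y$. Every relation has $a,b,\vec z$ as additional arguments, which we suppress.

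1. $U(a)$, and $U(x)\wedge x\ne b\to U(g(x))$.
2. $P_\vartheta(x,y)$ holds for exactly one $\vartheta$.
3. If $U(b)$, $U(x)$, $U(y)$ and $x\neq b$, then
$$\bigvee_{(\vartheta,\vartheta')\in M_1}\big(P_\vartheta(x,y)\wedge P_{\vartheta'}(g(x),y)\big)\quad\text{and}\quad\bigvee_{(\vartheta,\vartheta')\in M_2}\big(P_\vartheta(y,x)\wedge P_{\vartheta'}(y,g(x))\big).$$

Suppose that $\Theta$ tiles the plane. Fix a structure and values for $a,b,\vec z$, and put $a_i=g^i(a)$. If no $a_i$ equals $b$, let $U$ be the set of all $a_i$ and use one tile everywhere. Otherwise let $n$ be least with $a_n=b$. Then $a_0,\dots,a_n$ are distinct. Let $U$ consist of these elements, give $(a_i,a_j)$ the tile at position $(i,j)$, and tile all other pairs arbitrarily. Thus $\Phi$ holds in every structure.

Conversely, suppose that $\Phi$ holds in the structure with $g(x)=x+1$. Taking $a=0$ and $b=n$ gives a tiling of $\{0,\dots,n\}^2$ for every $n$. By compactness, $\Theta$ tiles the plane. By Lemma 12, therefore, $\Theta$ tiles the plane iff $\varphi_\Phi$ is valid.

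*Membership.* It suffices to show that every non-valid $\varphi$ fails in a finite model over a finite structure. Let $K,T\not\models\varphi$, where $K$ is a model over $\mathfrak A$.

A *choice* consists of a resolution $\alpha$ of the skeleton and, for each $d_i$, the graph $G_i$ of a partial function from determinant values to target values. In any model over $\mathfrak A$, a choice interprets $p_i$ as the set of worlds whose determinant and target values lie in $G_i$. The symbols $p_i$ occur positively. So, by Lemma 3 and distribution over $\sqcup$, a team satisfies $\varphi$ iff some choice makes its $\alpha$ true throughout the team.

Hence, for each choice, $\alpha$ fails at some world of $K$. Unravel $K$ from that world to the modal depth of $\alpha$, keeping one witness for each true diamond subformula and each false box subformula. This gives a finite pointed model over $\mathfrak A$ that refutes the choice.

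The refutation depends only on $\alpha$ and on the membership of finitely many tuples in the sets $G_i$. The choices form a closed subset of a product of finite discrete spaces. By compactness, finitely many finite pointed models refute all choices. The team of their points falsifies $\varphi$ in their disjoint union.

Finally, keep only the values of the subterms of $\varphi$ in this model, the values of the constants, and one element of each sort. Redefine arbitrarily all function values that leave this finite set. The team still falsifies $\varphi$. ∎

Theorems 10 and 14–17 together prove Theorem 1.

The same reduction shows that acyclicity of $\Gamma$ cannot be dropped from Corollary 11. Take one sort and one unary function symbol $g$. In $\varphi_\Phi$, this symbol occurs only in the term $g(x)$. Replace that term by a fresh variable $x'$. Then $\mathrm{dep}(x;x')$ entails the resulting formula iff $\varphi_\Phi$ is valid. So the consequences of this single atom are not recursively enumerable.

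## 6 Conclusion

The completeness and termination theorems of Sano and Virtema extend from truth values to arbitrary structures over exactly the acyclic finite signatures. For each such signature, every valid formula has definable witnesses for its dependence atoms. Validity then remains NEXPTIME-complete, although smallest falsifying teams can have non-elementary size.
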